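\documentclass[sigconf,nonacm]{acmart}

\setcopyright{none}
\acmYear{2027}

\newenvironment{assumption}[1]{\par\medskip\noindent\textbf{#1.}\enspace}{\par\medskip}
\newcommand{\E}{\mathrm E}
\newcommand{\earl}{\hat\tau_{EARL}}
\newcommand{\im}{\mathrm i}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[A Short Proof of the Unbiasedness of EARL]{A Short Proof of the Unbiasedness Theorem for EARL, with a Sharp Bias Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\affiliation{\institution{}\city{}\country{}}

\begin{abstract}
A bipartite experiment treats one population, such as the items in a shop, and observes another, such as its customers. Assignment is partial when only a random share $q$ of the first population is enrolled.

Kurennoy's EARL estimator targets the effect of a full rollout in this setting. His main theorem bounds its bias by two third derivatives of the mean response and shows that the bias vanishes when expected outcomes are additive.

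We prove this theorem in two short steps: we write the expected outcomes as sums of monomials, and we apply Taylor's theorem once, in the allocation rate alone. The proof also gives a stronger bound. One of the two derivatives is unnecessary, and the other can be multiplied by $(1+q)/2$, which is the best possible factor. For completeness, we add brief self-contained proofs of consistency and asymptotic normality under the original assumptions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

A marketplace that tests a new pricing rule may have to randomise over items although the outcome it cares about belongs to customers. The items are then the \emph{randomisation units}, the customers are the \emph{analysis units}, and a bipartite graph records who is exposed to what. If only some items are enrolled, the others go on affecting customers, and they will also receive the new rule should it be launched. An estimator of the \emph{global average treatment effect} (GATE) has to account for them.

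Kurennoy \cite{kurennoy} introduced the Exposure- and Allocation-Reweighted Linear (EARL) estimator for this purpose. His main result \cite[Theorem~3.2]{kurennoy}, on which his asymptotic theory is built, concerns the mean outcome $\mu(x,y)$ of an experiment with allocation rate $x$ and treatment rate $y$. With subscripts denoting partial derivatives, it bounds the bias of EARL by $\sup(|\mu_{xxy}|+|\mu_{xyy}|)$ and concludes that EARL is unbiased under additivity. The proof tilts each outcome by a likelihood ratio and differentiates under the expectation. It then uses the mean-value theorem four times, to express the GATE and the mean of EARL as values of $\mu_{xy}$ at two unknown points and to travel from one point to the other.

There is a shorter route. To first order in $x$, at most one unit participates, and the mean response to a single unit is affine in $y$. Hence $\mu_y(x,y)=cx+O(x^2)$ with a slope $c$ that \emph{does not depend on $y$}. One Taylor estimate in $x$ compares both the GATE and the mean of EARL with this number, so the curvature in $y$ never has to be controlled.

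The paper offers the following.
\begin{itemize}
\item \textbf{A two-step proof of the main theorem.} Both parts of \cite[Theorem~3.2]{kurennoy} are proved under the original hypotheses, using only finite sums and one-variable calculus.
\item \textbf{A sharp bias bound.} The same two steps bound the bias by $\frac{1+q}{2}\sup|\mu_{xxy}|$. We show separately that this factor cannot be reduced for any design.
\item \textbf{Self-contained asymptotics.} Standard arguments, written out in full, lead from unbiasedness to consistency and asymptotic normality. We quote no normal approximation theorem.
\end{itemize}

Section~\ref{sec:literature} discusses earlier work and the origin of each ingredient. Section~\ref{subsec:notation} defines the setting and the estimator, and Sections~\ref{subsec:analysis} and~\ref{subsec:inference} state the results. Section~\ref{sec:conclusion} contains closing remarks. The proofs are in the Appendix; that of the main theorem is Appendix~\ref{app:main}, and it uses nothing that follows it.

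\section{Related Literature}\label{sec:literature}

\textbf{Bipartite experiments.} The framework goes back to Zigler and Papadogeorgou \cite{zigler}. Harshaw et al.\ \cite{harshaw} developed the exposure-reweighted linear estimator, which EARL extends to partial assignment. The setting, the estimator and all the assumptions below are those of Kurennoy \cite{kurennoy}. His is the only earlier proof of the bias bound that we know of.

\textbf{Derivatives of the mean response.} Under Bernoulli sampling, the derivative of an expectation in the success probability is a sum of single-coordinate effects. This is the Margulis--Russo formula \cite{russo}; Hu, Li and Wager \cite{hu} give its causal form, together with unbiased estimators. The partial-assignment version, $\E[\earl]=\mu_y(q,p)/q$, is the first step of Kurennoy's proof, which also uses $\mu_y(0,\cdot)=0$. We rederive both facts. What we add is the observation that $\mu_{xy}(0,\cdot)$ is constant, and its use as a common reference value.

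\textbf{Polynomial and Taylor expansions.} Writing outcomes as polynomials in binary indicators is standard, and we follow Cortez-Rodriguez, Eichhorn and Yu \cite{cortez} in doing so. Peng, Ye and Zheng \cite{peng} bound the bias of a related network estimator by a Taylor expansion in the treatment probabilities about their design values. Our expansion is in the allocation rate, about zero.

\textbf{Normal approximation.} Both \cite{harshaw} and \cite{kurennoy} obtain asymptotic normality by quoting a Wasserstein bound for locally dependent sums \cite{ross}. We instead use the characteristic-function form of Stein's method \cite{stein}, due to Tikhomirov \cite{tikhomirov} (see also Bolthausen \cite{bolthausen}), which needs no estimates for solutions of Stein's equation. Our consistency proof is the covariance count of \cite{harshaw,kurennoy}. We claim no novelty for these two techniques.

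\section{The Estimator and Its Properties}\label{sec:estimator}

\subsection{Problem Setup and Notation}\label{subsec:notation}

A bipartite graph joins a set $\mathcal A$ of $N$ analysis units to a set $\mathcal R=\{1,\ldots,M\}$ of randomisation units. We write $\mathcal D(a)\subseteq\mathcal R$ for the neighbours of $a\in\mathcal A$, and $d_{\mathcal A}$ and $d_{\mathcal R}$ for the largest degrees in $\mathcal A$ and in $\mathcal R$.

Each $r\in\mathcal R$ has two binary indicators. It participates if $S_r=1$, and it is then treated if $Z_r=1$ and in control otherwise. Each $a\in\mathcal A$ has an integrable outcome $Y_a$ with conditional mean
\[
 e_a(\mathbf s,\mathbf z)=\E[Y_a\mid \mathbf S=\mathbf s,\ \mathbf Z=\mathbf z],
 \qquad \mathbf s,\mathbf z\in\{0,1\}^M .
\]
For $x,y\in[0,1]$, let $\E_{x,y}$ denote expectation when all the indicators are independent, with $S_r\sim\mathrm{Bernoulli}(x)$ and $Z_r\sim\mathrm{Bernoulli}(y)$. The mean response is the polynomial
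\[
 \mu(x,y)=\frac1N\sum_{a\in\mathcal A}\E_{x,y}[e_a(\mathbf S,\mathbf Z)],
\]
and the estimand is
\[
 GATE=\mu(1,1)-\mu(1,0).
\]
For an experiment run at allocation rate $q$ and treatment rate $p$, put
\[
 W_r=\frac{S_r(Z_r-p)}{q\,p(1-p)},\qquad \phi_a=\sum_{r\in\mathcal D(a)}W_r .
\]
The EARL estimator is
\[
 \earl=\frac1N\sum_{a\in\mathcal A}\phi_aY_a .
\]
In limits as $N\to\infty$, the graph and the outcomes may change with $N$, while $p$, $q$ and the constants $L$ and $\delta$ below do not.

\subsection{Unbiasedness and Consistency}\label{subsec:analysis}

We number the assumptions as in \cite{kurennoy}. The first describes the design.

\begin{assumption}{A1}
The $2M$ indicators are independent, with $S_r\sim\mathrm{Bernoulli}(q)$ and $Z_r\sim\mathrm{Bernoulli}(p)$, where $p,q\in(0,1)$.
\end{assumption}

The second says that only neighbours matter, and that the assignment of a unit matters only if the unit participates.

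\begin{assumption}{A2}
For each $a\in\mathcal A$:
\begin{itemize}
\item[(i)] $e_a(\mathbf s,\mathbf z)$ depends only on the pairs $(s_r,z_r)$ with $r\in\mathcal D(a)$;
\item[(ii)] $e_a(\mathbf s,\mathbf z)=e_a(\mathbf s,\mathbf z')$ if $\mathbf z$ and $\mathbf z'$ agree at every $r\in\mathcal D(a)$ with $s_r=1$.
\end{itemize}
\end{assumption}

The third is additivity.

\begin{assumption}{A3}
For each $a\in\mathcal A$ there are real numbers $\beta^a_{r,j}$ such that, for all $\mathbf s$ and $\mathbf z$,
\begin{align*}
 e_a(\mathbf s,\mathbf z)=\sum_{r=1}^M\bigl(&\beta^a_{r,0}+\beta^a_{r,1}(1-s_r)\\
 &+\beta^a_{r,2}s_rz_r+\beta^a_{r,3}s_r(1-z_r)\bigr).
\end{align*}
\end{assumption}

\begin{theorem}\label{th:main}
Assume A1 and A2, and let
\[
 K=\sup_{x,y\in(0,1)}|\mu_{xxy}(x,y)|.
\]
Then
\begin{itemize}
\item[\textup{(a)}] the bias of EARL satisfies
\begin{equation}\label{eq:bound}
 \bigl|\E[\earl]-GATE\bigr|\le\frac{1+q}{2}\,K;
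\end{equation}
\item[\textup{(b)}] if A3 also holds, then $\E[\earl]=GATE$.
\end{itemize}
\end{theorem}

Theorem~\ref{th:main} contains \cite[Theorem~3.2]{kurennoy}. Part (b) is the same, and the bound stated there follows from \eqref{eq:bound} because
\[
 \frac{1+q}{2}\,K\le K\le\sup_{x,y\in(0,1)}\bigl(|\mu_{xxy}(x,y)|+|\mu_{xyy}(x,y)|\bigr).
\]

The proof shows that the mean of EARL lies within $qK/2$, and the GATE within $K/2$, of the coefficient of $xy$ in $\mu$. This coefficient has a direct meaning. Enrol a single unit $r$, and record how the average expected outcome changes when $r$ moves from control to treatment. The coefficient is the sum of these changes over $r$.

Passing through this intermediate value costs nothing in the worst case.

\begin{proposition}\label{prop:sharp}
For every $p,q\in(0,1)$, Theorem~\ref{th:main}(a) becomes false if $(1+q)/2$ is replaced by a smaller number.
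\end{proposition}

Consistency requires a condition on the errors $\varepsilon_a=Y_a-e_a(\mathbf S,\mathbf Z)$, whose conditional means given $(\mathbf S,\mathbf Z)$ are zero by definition.

\begin{assumption}{A4}
The outcomes are square integrable, and $\E[\varepsilon_a\varepsilon_b\mid\mathbf S,\mathbf Z]=0$ whenever $a\ne b$.
\end{assumption}

The next result is \cite[Theorem~3.3]{kurennoy}.

\begin{theorem}\label{th:consistency}
Assume A1--A4, and let $\E[Y_a^2]\le L$ for all $a$. If $d_{\mathcal R}d_{\mathcal A}^3=o(N)$, then $\earl-GATE\to0$ in probability.
\end{theorem}

\subsection{Inference}\label{subsec:inference}

For asymptotic normality, A4 is strengthened to independence, and the variance is not allowed to decay faster than $1/N$.

\begin{assumption}{A4$^*$}
The vector $\mathbf S$, the vector $\mathbf Z$ and the individual errors $\varepsilon_a$, $a\in\mathcal A$, are mutually independent.
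\end{assumption}

\begin{assumption}{A5}
For some $\delta>0$ and all large $N$, we have $N\var(\earl)>\delta$.
\end{assumption}

We then recover \cite[Theorem~3.4]{kurennoy}.

\begin{theorem}\label{th:normality}
Assume A1--A3, A4$^*$ and A5, and let $\E[Y_a^4]\le L$ for all $a$. If $d_{\mathcal R}^4d_{\mathcal A}^{10}=o(N)$, then
\[
 \frac{\earl-GATE}{\sqrt{\var(\earl)}}\stackrel{d}{\to}\mathcal N(0,1).
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

A unit can be treated only if it is enrolled, so in the mean response every factor $y$ comes with a factor $x$. This reduces the unbiasedness theorem for EARL to one Taylor estimate, and it shows that $\mu_{xxy}$ alone controls the bias. We have not revisited the optimality result or the two variance estimators of \cite{kurennoy}.

The examples behind Proposition~\ref{prop:sharp} have unbounded degree. It would be interesting to find the best constant in \eqref{eq:bound} for a given $d_{\mathcal A}$.

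\appendix

\section{Proofs}\label{app:proofs}

\subsection{Unbiasedness of the EARL Estimator}\label{app:main}

For $I,J\subseteq\mathcal R$, write $s_I=\prod_{r\in I}s_r$ and $z_J=\prod_{r\in J}z_r$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: monomials.} By A2(i), $e_a$ is a function of the binary variables $s_r,z_r$ with $r\in\mathcal D(a)$, and hence a polynomial in them. By A2(ii), replacing each $z_r$ by $s_rz_r$ does not change its values. Since $s_r^2=s_r$ and $z_r^2=z_r$, it follows that $e_a$ is a linear combination of the monomials
\[
 s_Iz_J,\qquad J\subseteq I\subseteq\mathcal D(a).
\]
Take one of them, with $|I|=i$ and $|J|=j$. By independence, $\E_{x,y}[S_IZ_J]=x^iy^j$. Moreover, $\E[Z_r-p]=0$ and $\E[(Z_r-p)Z_r]=p(1-p)$, so
\[
 \E[W_rS_IZ_J]=
 \begin{cases}
 q^{i-1}p^{j-1}&\text{if }r\in J,\\
 0&\text{if }r\notin J.
 \end{cases}
\]
Sum over $r\in\mathcal D(a)$ and use $\E[\phi_aY_a]=\E[\phi_ae_a(\mathbf S,\mathbf Z)]$. By linearity, there are coefficients $c_{ij}$ such that
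\begin{align}
 \mu(x,y)&=\sum_{0\le j\le i}c_{ij}\,x^iy^j,\label{eq:mu}\\
 \E[\earl]&=\sum_{1\le j\le i}c_{ij}\,j\,q^{i-1}p^{j-1}=\frac{\mu_y(q,p)}{q}.\label{eq:mean}
\end{align}

\emph{Step 2: Taylor's theorem.} Because $j\le i$ in \eqref{eq:mu}, every term of $\mu_y$ other than $c_{11}x$ is divisible by $x^2$. Also, $|\mu_{xxy}|\le K$ on $[0,1]^2$ by continuity. Taylor's theorem in $x$ at $0$ therefore gives
\begin{equation}\label{eq:taylor}
 |\mu_y(x,y)-c_{11}x|\le Kx^2/2,\qquad x,y\in[0,1].
\end{equation}
Evaluate \eqref{eq:taylor} at $(q,p)$ and divide by $q$ to get
\[
 \bigl|\E[\earl]-c_{11}\bigr|\le qK/2 .
\]
Evaluate it at $x=1$ and use $GATE=\int_0^1\mu_y(1,y)\,dy$ to get
\[
 |GATE-c_{11}|\le K/2 .
\]
Adding the two bounds proves (a). Under A3, each monomial of $e_a$ contains at most one $s_r$, so $\mu$ is affine in $x$ and $K=0$. This proves (b).
\end{proof}

\subsection{Sharpness of the Bias Bound}

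\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
For positive integers $m$ and $n$, let
\[
 u(x)=1-(1-x^{2n})^m,\quad v(y)=2\bigl(1-(y-p)^2\bigr)^n-1,
\]
and set
\[
 U(x)=\int_0^x(x-t)u(t)\,dt,\qquad V(y)=\int_0^yv(t)\,dt .
\]
The polynomial $U$ is divisible by $x^{2n+2}$ and $V$ has degree $2n+1$. Hence $U(x)V(y)=\sum_{j\le i}c_{ij}x^iy^j$ for some coefficients $c_{ij}$. Take a single analysis unit, join it to $M=\deg U$ randomisation units, and give it the outcome
\[
 Y=\sum_{j\le i}c_{ij}\,S_1\cdots S_i\,Z_1\cdots Z_j .
\]
Then A2 holds, $\mu(x,y)=U(x)V(y)$, and $\mu_{xxy}(x,y)=u(x)v(y)$. Since $|u|,|v|\le1$ on $[0,1]$ and $u(1)=v(p)=1$, we have $K=1$. By \eqref{eq:mean},
\[
 \E[\earl]-GATE=U(q)/q-U(1)V(1).
\]
By bounded convergence, $U(x)\to x^2/2$ as $m\to\infty$ with $n$ fixed, and $V(1)\to-1$ as $n\to\infty$. The bias thus comes arbitrarily close to $(1+q)/2$.
\end{proof}

\subsection{Consistency of the EARL Estimator}

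In the remaining two proofs, $a\sim b$ means that $\mathcal D(a)\cap\mathcal D(b)\ne\emptyset$. Put
\[
 \Delta=d_{\mathcal A}d_{\mathcal R},\qquad B=\frac{d_{\mathcal A}}{q\,p(1-p)} .
\]
For each $a$, at most $\Delta$ units $b$ satisfy $b\sim a$, and $|\phi_a|\le B$. A unit without neighbours has $\phi_a=0$. We omit such units from all sums, so that $a\sim a$ for every unit that appears.

\begin{proof}[Proof of Theorem~\ref{th:consistency}]
Let $a\not\sim b$, and write $e_a$ for $e_a(\mathbf S,\mathbf Z)$. By A4, $\E[Y_aY_b\mid\mathbf S,\mathbf Z]=e_ae_b$. By A1 and A2, the variables $\phi_ae_a$ and $\phi_be_b$ are independent. Hence $\phi_aY_a$ and $\phi_bY_b$ are uncorrelated. At most $N\Delta$ ordered pairs remain, and by the Cauchy--Schwarz inequality each has covariance at most $B^2L$. Therefore
\[
 \var(\earl)\le\Delta B^2L/N=O(d_{\mathcal R}d_{\mathcal A}^3/N)\to0 .
\]
Theorem~\ref{th:main}(b) and Chebyshev's inequality finish the proof.
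\end{proof}

\subsection{Asymptotic Normality of the EARL Estimator}

\begin{proof}[Proof of Theorem~\ref{th:normality}]
For large $N$, define
\[
 \xi_a=\frac{\phi_aY_a-\E[\phi_aY_a]}{N\sqrt{\var(\earl)}},\quad
 T=\sum_a\xi_a,\quad T_a=\sum_{b\sim a}\xi_b .
\]
By Theorem~\ref{th:main}(b), $T$ is the statistic in the theorem. By A5,
\[
 \bigl(\E[\xi_a^4]\bigr)^{1/4}\le\rho:=\frac{2BL^{1/4}}{\sqrt{\delta N}} .
\]
Each $\xi_a$ is a function of $\varepsilon_a$ and of the indicators on $\mathcal D(a)$. By A1 and A4$^*$, two groups of these variables are independent whenever no unit in one is related by $\sim$ to a unit in the other. In particular, $\xi_a$ is independent of $T-T_a$.

\emph{Step 1: a variance estimate.} Let $Q=\sum_a\xi_aT_a$. Then $\E[Q]=\sum_a\E[\xi_aT]=\E[T^2]=1$. The variable $Q$ is a sum of at most $N\Delta$ products $\xi_a\xi_b$ with $a\sim b$, each with second moment at most $\rho^4$. Such a product is independent of $\xi_{a'}\xi_{b'}$ unless $a'$ or $b'$ is related to $a$ or $b$. This leaves at most $2\cdot2\Delta\cdot\Delta$ ordered pairs $a'\sim b'$. Hence
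\[
 \E|Q-1|\le\sqrt{\var(Q)}\le2\sqrt{N\Delta^3\rho^4}.
\]

\emph{Step 2: the characteristic function.} Let $\psi(t)=\E[e^{\im tT}]$. Since $\E[\xi_ae^{\im t(T-T_a)}]=0$,
\[
 \psi'(t)=\im\sum_a\E\bigl[\xi_ae^{\im tT}(1-e^{-\im tT_a})\bigr].
\]
We have $|1-e^{-\im\theta}-\im\theta|\le\theta^2/2$ for real $\theta$. The H\"older and Minkowski inequalities give $\E[|\xi_a|T_a^2]\le\Delta^2\rho^3$. Thus $\psi'(t)$ is within $t^2N\Delta^2\rho^3/2$ of $-t\,\E[Qe^{\im tT}]$, and Step~1 yields
\[
 |\psi'(t)+t\psi(t)|\le2|t|\sqrt{N\Delta^3\rho^4}+\frac{t^2}{2}N\Delta^2\rho^3 .
\]
Here
\[
 N\Delta^3\rho^4=O\Bigl(\frac{d_{\mathcal R}^3d_{\mathcal A}^7}{N}\Bigr),\qquad
 N\Delta^2\rho^3=O\Bigl(\frac{d_{\mathcal R}^2d_{\mathcal A}^5}{\sqrt N}\Bigr),
\]
and both tend to zero because $d_{\mathcal R}^4d_{\mathcal A}^{10}=o(N)$. So the derivative of $e^{t^2/2}\psi(t)$ tends to zero uniformly on bounded intervals. As $\psi(0)=1$, we obtain $\psi(t)\to e^{-t^2/2}$ for every $t$, and L\'evy's continuity theorem gives $T\stackrel{d}{\to}\mathcal N(0,1)$.
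\end{proof}

\end{document}
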